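# HOW MANY CONDITIONS A BENCHMARK MUST REPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that switches among $m$ configurations has a risk at every mixture of $T$ tasks, and a benchmark reports only a few of those risks. We ask how many reported mixtures force two systems with identical scores to be within $\eta$ of each other everywhere, in the worst case over per-task risks in $[0,1]$. The known covering bound, of order $\eta^{-(T-1)}$, ignores $m$. For exact scores, $2\le m\le T$ and $\eta\le1/(100m^2)$, the answer is $\Theta_m(T^m\eta^{2-m})$ for a fixed suite and $\Theta_m(T^{m-1})$ for an audit that chooses its mixtures adaptively. For all $T\ge2$, $m\ge3$ and $\eta$ below an absolute constant, we determine the logarithms of both numbers up to absolute constant factors. In that range both are $T^{\Theta(\eta^{-2}\log m)}$ once $m\ge\eta^{-3}$ and $T\ge(\eta^{-2}\log m)^2$. The examples behind the audit lower bounds also limit randomized audits. At finite precision they limit every monotone, convex, translation-equivariant aggregation rule, including integration against a probability measure of full support.

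## 1 INTRODUCTION

A hospital is offered two serving stacks. Each holds three models and runs whichever one best suits the site's workload. A benchmark of 87 tasks gives the two stacks identical scores, and the hospital wants to conclude that they are within a tenth of a point, out of 100, on its own workload. To support that conclusion for every pair of stacks and every workload, the benchmark must report more than 260,000 task mixtures. The best auditor who chooses each mixture after seeing the earlier scores needs between 1,849 and 6,354. The per-task scores of a stack's members would have settled the matter with 261 numbers.

*How many operating conditions must an evaluation report before equal scores imply nearly equal systems?*

The question comes from *Deployment-Aware Model Selection* (Anonymous, 2027), hereafter DAMS. That paper shows that finite suites have blind sets. Its Proposition 3 puts the size of an $\eta$-complete suite at order $\eta^{-(T-1)}$ for fixed $T$. The witnesses need more configurations than there are tasks, and the constants depend on $T$. Neither feature suits a small stack on a large benchmark. We determine how far the bound can be improved once the number of configurations is taken into account.

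Several ingredients are known. Sparse strategies in games (Althöfer, 1994; Lipton and Young, 1994) and their refinement by discrepancy theory (Reis and Rothvoss, 2022) supply one upper bound. Lower bounds for oblivious equilibrium search (Daskalakis and Papadimitriou, 2009; Ben Daniel, 2026) already have a quasi-polynomial form for square games. Exact adaptive reconstruction goes back to polytope probing (Dobkin et al., 1990). To our knowledge, the matching bounds below are new; Appendix A gives the comparison. We make three contributions.

**1. The exact order for a fixed number of configurations (Section 2).** For $2\le m\le T$ and small $\eta$, the exponent of $1/\eta$ is $m-2$ and the exponent of $T$ is $m$. Adaptivity saves a factor of order $T\eta^{2-m}$ and no more (Theorem 1).

**2. One formula across regimes (Section 3).** For $m\ge3$ and $\eta$ below an absolute constant, we give the logarithm of the required number of conditions up to absolute constant factors, with and without adaptivity (Theorem 2).

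**3. A limit on other aggregation rules (Section 4).** DAMS escapes its impossibility theorem by integrating against a measure of full support. Such a rule registers every improvement of one profile over another, but an improvement of more than $\eta$ at some mixture can move its score by an amount inverse to our audit lower bounds (Proposition 1).

## 2 THE OBJECT, AND WHAT A SMALL STACK COSTS

**Stacks and profiles.** Let $T\ge2$, and let $\Delta\subset\mathbb R^T$ be the simplex of task mixtures. A *configuration* is a vector $a\in[0,1]^T$ of per-task risks. An *$m$-stack* is a nonempty set $A$ of at most $m$ configurations. Its *risk profile* is

$$r_A(\omega)=\min_{a\in A}\langle a,\omega\rangle,\qquad\omega\in\Delta .$$

Profiles are concave and $\tfrac12$-Lipschitz in $\ell_1$. Note that $m$ counts configurations, which may outnumber the underlying models. Logarithms are natural.

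**Suites and audits.** A *suite* is a finite set $S\subset\Delta$. It is *$\eta$-complete* if any two $m$-stacks whose profiles agree on $S$ satisfy $\|r_A-r_B\|_\infty\le\eta$. Let $N=N(T,m,\eta)$ be the smallest size of such a suite.

An *audit* is a deterministic procedure that reads exact profile values, choosing each mixture in light of the values already read. It is $\eta$-complete if any two $m$-stacks with the same transcript satisfy the same inequality. Let $Q=Q(T,m,\eta)$ be the smallest worst-case number of queries of such an audit.

**Hiding families.** A *hiding family* consists of an $(m-1)$-stack $A$ and configurations $b_1,\dots,b_M$ with two properties:

- the *cells* $\{\omega:\langle b_w,\omega\rangle<r_A(\omega)\}$ are pairwise disjoint;
- each $b_w$ improves on $r_A$ by more than $\eta$ at some mixture.

Let $H=H(T,m,\eta)$ be the largest possible $M$. Then

$$H\le Q\le N.$$

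Indeed, an audit that makes fewer than $M$ queries on $A$ misses some cell. It therefore has the same transcript on the corresponding stack $A\cup\{b_w\}$.

**Theorem 1 (Exact order).** *Let $2\le m\le T$ and $0<\eta\le1/(100m^2)$.*

*(a) Fixed suites:*

$$m\binom Tm\Big(\frac1{400m\eta}\Big)^{m-2}\ \le\ N\ \le\ m^2T\binom T{m-1}\Big(\frac{2m}\eta\Big)^{m-2}.$$

*(b) Audits:*

$$\Big\lfloor\frac T{m-1}\Big\rfloor^{m-1}\ \le\ H\ \le\ Q\ \le\ m^3T+\binom{T+m}{m-1}.$$

*Hence $N=\Theta_m(T^m\eta^{2-m})$ and $Q=\Theta_m(T^{m-1})$. The last inequality in (b) holds for all $T,m\ge2$ and all $\eta\ge0$.*

The proof is in Appendix C. The two exponents in (a) have different causes. A configuration that the other stack lacks competes against at most $m-1$ shared ones, so its best mixture uses at most $m-1$ tasks. It therefore suffices to cover the faces of dimension $m-2$. But two stacks can also differ in the *slope* of a configuration that is useful only near such a face. Excluding this takes about $T$ mixtures at every location.

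With $m=2$, a suite needs between $T(T-1)$ and $4T^2$ mixtures at every resolution $\eta\le1/400$. On six tasks, three-configuration stacks need order $\eta^{-1}$ mixtures, against the covering bound's $\eta^{-5}$. The covering exponent $T-1$ is reached only from $m=T+1$ onward, where the witnesses of DAMS become available. The numbers in the introduction are Theorem 1 at $T=87$, $m=3$, $\eta=10^{-3}$.

## 3 WHAT A GROWING STACK COSTS

When $m$ is large, the constants in Theorem 1 hide most of the answer. For $1\le j\le m$ put

$$\delta(j)=\min\Big\{1,\sqrt{\frac{\log(em/j)}j}\Big\}.$$

This function is nonincreasing, and $j\delta(j)$ is nondecreasing. Define

$$s=\max\{j\le\min(T,m):\delta(j)\ge\eta\},\qquad\rho=\delta(s)/\eta\ge1,$$

where $j$ ranges over positive integers. Informally, $s$ is the number of tasks a blind set can involve, and $\rho$ is the resolution needed on those tasks. We write $\asymp$ and $\gtrsim$ for comparisons up to absolute constant factors.

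**Theorem 2 (All regimes).** *There is an absolute $\eta_0>0$ such that, for all $T\ge2$, $m\ge3$ and $0<\eta\le\eta_0$,*

$$\log N\asymp s\log\Big(\frac{eT}s\,\rho\Big),\qquad\log Q\asymp\log H\asymp s\log\Big(\frac{eT}s\,\min\Big\{\rho,\frac ms\Big\}\Big).$$

*The suite attaining the first bound tolerates noise: for any two $m$-stacks,*

$$\|r_A-r_B\|_\infty\le\eta+\max_{\omega\in S}|r_A(\omega)-r_B(\omega)|.$$

The proof is in Appendix D. On this scale, adaptivity has one effect: it caps the resolution $\rho$ at $m/s$. It never removes the cost $s\log(eT/s)$ of finding the tasks that matter.

Table 1: Three cases of Theorem 2, up to absolute constant factors.

| Regime | $\log N$ | $\log Q$ |
|---|---|---|
| $m\le\min(T,\eta^{-2})$ | $m\log\dfrac{eT}{\eta m^{3/2}}$ | $m\log\dfrac{eT}m$ |
| $m\ge\eta^{-3}$ and $T\ge(\eta^{-2}\log m)^2$ | $\eta^{-2}\log m\,\log T$ | $\eta^{-2}\log m\,\log T$ |
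| $m\ge Te^T$ | $T\log(1/\eta)$ | $T\log\min(1/\eta,\,m/T)$ |

**Remark 1 (Games).** Consider the smallest list of mixed strategies that contains an $\eta$-optimal column strategy for every $m\times T$ zero-sum game with payoffs in $[-1,1]$. Appendix D.1 shows that every such list is an $\eta$-complete suite, and that our suite is such a list. Under the assumptions of Theorem 2, its logarithmic size is therefore also of order $s\log(eT\rho/s)$.

## 4 WHAT OTHER RULES MISS

Call $\Phi:C(\Delta)\to\mathbb R$ a *convex rule* if it is monotone and convex and satisfies $\Phi(r+t)=\Phi(r)+t$ for constants $t$. Examples are point evaluations, integration against any probability measure, minimax, CVaR, and the exact Wasserstein-robust rule of DAMS at any radius.

**Proposition 1 (Randomization and aggregation).** *Suppose $H\ge1$, and let $G\ge1$.*

*(i) For any $G$ convex rules there are $m$-stacks $A\subset B$ with $\|r_A-r_B\|_\infty>\eta$ whose scores differ by at most $G/H$ under every one of the rules.*

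*(ii) For any randomized audit making at most $G$ queries there are such stacks whose transcript distributions are within total variation $G/H$.*

*Proof.* Take a hiding family of size $H$ and put $B_w=A\cup\{b_w\}$.

(i) The functions $r_A-r_{B_w}$ take values in $[0,1]$ and are positive on disjoint sets. Hence $H^{-1}\sum_wr_{B_w}\ge r_A-1/H$. For a convex rule this gives

$$\frac1H\sum_w\Phi(r_{B_w})\ge\Phi\Big(\frac1H\sum_wr_{B_w}\Big)\ge\Phi(r_A)-\frac1H.$$

Each deficit $\Phi(r_A)-\Phi(r_{B_w})$ is nonnegative. Summing over the rules, some $w$ has total deficit at most $G/H$.

(ii) Run on $A$, the audit enters at most $G$ cells. So some cell $w$ is entered with probability at most $G/H$. With the same random choices, the runs on $A$ and $B_w$ coincide unless that cell is entered. □

Integration against a full-support probability measure does distinguish $A$ from every $B_w$. In the second row of Table 1, however, it moves by only $T^{-\Omega(\eta^{-2}\log m)}$ for some $w$. More generally, if score differences up to $\xi$ count as ties, more than $\xi H$ convex rules are needed to detect every gap above $\eta$.

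## 5 DISCUSSION

The cost of a complete suite depends on the stack as well as on the benchmark. Small stacks need far fewer conditions than a covering of the simplex, but far more than the $mT$ numbers that describe their members. This supports asking for the members' per-task scores whenever they can be disclosed.

The results have three limits. They are worst-case statements and make no claim about typical systems. The upper bounds in Theorem 1 use exact scores, whereas the suite of Theorem 2 tolerates noise. Finally, the constants in Theorem 1 depend on $m$, and Theorem 2 does not identify the leading constant in the exponent.

## A RELATED WORK

**Benchmark coverage.** DAMS and Wang (2026) give covering rates whose exponents are set by a dimension. Neither rate is expressed in terms of the number of configurations. Allouah and Duchi (2026) study the test-set size needed to reuse a multi-criteria benchmark. They place a code on a quadratic graph to obtain many well-separated profiles. Lemma 5 uses the same device, but must also hide every codeword behind a single stack of at most $m-1$ configurations.

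**Oblivious search in games.** Daskalakis and Papadimitriou (2009) penalize mass outside a hidden set of actions and then pack disjoint balls. Our lower bounds borrow this idea. Hiding one element from each of several groups is as old as Angluin's (1988) lower bound for membership queries. Ben Daniel (2026) finds sharp leading constants for oblivious lists in square games, at fixed accuracy and over a range of vanishing accuracies. For those list problems his results are more precise than Remark 1. Our bounds let $T$, $m$ and $\eta$ vary independently, cover adaptive queries to the profile, and give the polynomial order for fixed $m$.

**Probing.** Checking all vertices of the current hypothesis, as in Appendix C.3, is the classical probing strategy (Dobkin et al., 1990; Gritzmann et al., 1995). Bhattacharyya et al. (2023) learn few-vertex polytopes from polynomially many random queries at fixed Euclidean accuracy, using an oracle that returns points. Here queries return only values and must be mixtures, and error is measured over those mixtures.

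**Tools.** The rounding in Appendix D.1 follows Lovász et al. (1986) and Reis and Rothvoss (2022). Lemma 3 is a known consequence of the geometry of random sign polytopes (Litvak et al., 2005). We include a short proof by ε-nets, in the manner of Naszódi (2019).

## B TOOLS

We use three published results.

- **Spencer (1985).** A matrix $D$ with entries in $[-1,1]$, $n$ rows and $j\le n$ columns has a sign vector $\chi$ with $\|D\chi\|_\infty=O(\sqrt{j\log(2n/j)})$.
- **The ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989).** For a probability measure on a finite subset of $\mathbb R^j$ and $0<\varepsilon\le\frac12$, some $O((j/\varepsilon)\log(1/\varepsilon))$ points of its support meet every halfspace of measure at least $\varepsilon$.
- **Rogers and Shephard (1957).** An $n$-dimensional convex body $P$ satisfies $\operatorname{vol}(P-P)\le\binom{2n}n\operatorname{vol}P$.

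**Lemma 1 (Vertices).** *For $d_1,\dots,d_j\in\mathbb R^T$, the polyhedron $\{(\omega,z):\omega\in\Delta,\ z\le\min_i\langle d_i,\omega\rangle\}$ has at most $\binom{T+j}j$ vertices. The maximum of $\min_i\langle d_i,\omega\rangle$ over $\Delta$ is attained at a mixture with at most $j$ nonzero coordinates.*

*Proof.* The polyhedron is cut out by $T+j$ inequalities in a $T$-dimensional affine space. Each vertex is determined by $T$ tight inequalities, of which at least $T-j$ say $\omega_t=0$. The maximum of $z$ is attained at a vertex. □

**Lemma 2 (Packings and codes).**

*(i) The simplex $P$ on $j$ coordinates contains at least $(2r)^{-(j-1)}$ points at pairwise $\ell_1$ distance at least $r$.*

*(ii) For $R\ge2$ and $n\ge1$ there are at least $R^{n/10}$ words in $\{1,\dots,R\}^n$ at pairwise Hamming distance at least $n/4$.*

*Proof.* (i) The balls of radius $r$ around a maximal such set cover $P$. Within the affine hull of $P$, each is a translate of $\frac r2(P-P)$. Its volume is at most $(2r)^{j-1}\operatorname{vol}P$.

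(ii) Choose words greedily. By the entropy bound on binomial sums, each choice excludes at most $2^{0.82n}(R-1)^{n/4}\le R^{0.9n}$ words. □

**A normalization.** We write the lower-bound examples as maxima. An affine function $\ell$ on $\Delta$ with $|\ell|\le4$ defines a configuration $a$ by $\langle a,\omega\rangle=\frac12-\ell(\omega)/8$. Maxima of such functions become profiles, and differences shrink by a factor of 8.

To build a hiding family it therefore suffices to give a *base* $f$, which is a maximum of at most $m-1$ such functions, and affine *challengers* $g_w$, also bounded by 4. The cells $\{g_w>f\}$ must be disjoint, and $\max(g_w-f)$ must exceed $8\eta$.

**Frames.** For $0<\kappa\le1$, a *$\kappa$-frame* in dimension $j$ is a nonempty finite set $U\subset[-1,1]^j$ such that

$$\max_{u\in U}\langle u,y\rangle\ge\kappa\|y\|_1\qquad\text{whenever }\sum_iy_i=0.$$

The $j$ coordinate vectors form a $1/(2j)$-frame. The sets $\{0\}$ for $j=1$ and $\{\pm(1,-1)\}$ for $j=2$ are $1$-frames.

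**Lemma 3 (Small frames).** *There is an absolute $c_1\in(0,1)$ such that, for $1\le j\le c_1m$, there is a $c_1\delta(j)$-frame in dimension $j$ with at most $m-1$ vectors.*

*Proof.* Let $u$ be a uniform sign vector. For any $y$ we have $\mathbb E\langle u,y\rangle^4\le3\|y\|_2^4$. The Paley–Zygmund inequality and symmetry give

$$\Pr\big[\langle u,y\rangle\ge\tfrac12\|y\|_2\big]\ge\tfrac3{32}>\tfrac1{11}.$$

For an integer $1\le q\le j$, split the coordinates into $q$ blocks of size at most $2j/q$. Apply the last inequality independently in each block, and then Cauchy–Schwarz. This gives

$$\Pr\Big[\langle u,y\rangle\ge\sqrt{q/(8j)}\,\|y\|_1\Big]\ge11^{-q}.$$

For each $y$, this event is a halfspace in $u$. By the ε-net theorem, there is a $\sqrt{q/(8j)}$-frame of size at most $jC_1^q$, for an absolute $C_1\ge2$.

Take $q=\min\{j,\lfloor\log_{C_1}(m/(2j))\rfloor\}$. If $m/j\ge2C_1$, then $q\ge1$ and $q\gtrsim\min\{j,\log(em/j)\}$. The frame has at most $m/2\le m-1$ vectors. □

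**Lemma 4 (What a frame hides).** *Suppose there is a $\kappa$-frame in dimension $j\le T$ with at most $m-1$ vectors.*

*(i) Let $0<\theta\le1$, and let $\mathcal C\subset\{1,\dots,\lfloor T/j\rfloor\}^j$ have pairwise Hamming distance at least $\theta j$. If $\eta<\theta\kappa/24$, then $H\ge|\mathcal C|$.*

*(ii) If $\eta\le1/9$, then $N\ge(\kappa/(36\eta))^{j-1}$.*

*Proof.* Partition the tasks into $j$ groups, each of size at least $\lfloor T/j\rfloor$. Let $x(\omega)$ be the vector of group masses. For a probability vector $x^*$ on the groups, the base

$$f(\omega)=\max_{u\in U}\langle u,x(\omega)-x^*\rangle$$

is at least $\kappa\|x(\omega)-x^*\|_1$. It vanishes when $x(\omega)=x^*$, and its pieces are bounded by 2.

(i) Take $x^*$ uniform and $\gamma=\theta\kappa/3>8\eta$. For $w\in\mathcal C$, let $J_w$ consist of the $w_i$-th task of each group $i$. Put

$$g_w(\omega)=\gamma-\sum_{t\notin J_w}\omega_t.$$

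At the uniform mixture on $J_w$ we have $g_w-f=\gamma$. Throughout the cell of $w$, the mass outside $J_w$ is less than $\gamma$, and $\|x(\omega)-x^*\|_1<\gamma/\kappa$.

Suppose $\omega$ lies in the cells of two distinct words $w,w'$, and consider the groups where the words differ. Each task in those groups lies outside $J_w$ or outside $J_{w'}$. Their total mass is therefore less than $2\gamma\le2\theta/3$. But closeness to $x^*$ makes it greater than $\theta-\gamma/(2\kappa)=5\theta/6$. So the cells are disjoint.

(ii) Use the constant challenger $\gamma=9\eta$. A complete suite must meet its cell, and that cell lies in $\{\omega:\|x(\omega)-x^*\|_1<\gamma/\kappa\}$. Let $x^*$ range over the packing of Lemma 2(i) with $r=2\gamma/\kappa$. The resulting sets are disjoint, and there are at least $(\kappa/(4\gamma))^{j-1}$ of them. □

## C PROOF OF THEOREM 1

A *cluster* is a set of $m^2(T-1)+1$ mixtures, any $T$ of which are linearly independent. Every nonempty relatively open subset of $\Delta$ contains one, by a generic choice. In C.1 and C.2 write $k=m-1$.

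### C.1 A small fixed suite

Suppose $r_A=r_B$ on a cluster. Label each of its points by a pair $(a,b)\in A\times B$ of configurations that are optimal there. Some $T$ points share a label, and their independence forces $a=b$. Thus:

> **(∗)** At some point of the cluster, a member of $A\cap B$ is optimal for both stacks.

Let $n=\lceil2k/\eta\rceil$. Consider the mixtures with at most $k$ nonzero coordinates, all multiples of $1/n$. Their number is at most

$$\binom Tk(n+1)^{k-1}\le\binom T{m-1}(2m/\eta)^{m-2}.$$

Every mixture with at most $k$ nonzero coordinates is within $\ell_1$ distance $k/n\le\eta/2$ of one of them. Place a cluster within distance $\eta/2$ of each, and let $S$ be the union of these clusters. Its size satisfies the upper bound in (a).

Suppose $r_A=r_B$ on $S$, but $r_A(\omega)-r_B(\omega)>\eta$ for some $\omega$. Let $b\in B$ be optimal at $\omega$. Then $b\notin A$, so $F=A\cap B$ has at most $k$ members. By (∗), $F$ is nonempty.

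Since $r_F\ge r_A$, the function $r_F-\langle b,\cdot\rangle$ exceeds $\eta$ at $\omega$. By Lemma 1, it also exceeds $\eta$ at a mixture with at most $k$ nonzero coordinates. That mixture has an entire cluster of $S$ within distance $\eta$. The function is 1-Lipschitz, so it is positive on this cluster.

But (∗) supplies a point of the cluster at which $r_F=r_B\le\langle b,\cdot\rangle$, a contradiction. Exchanging $A$ and $B$ completes the proof. □

### C.2 No suite of smaller order

Put $\gamma=25\eta$. Choose a set $I$ of $k$ tasks. Choose a *centre* $x^*\in\Delta$ supported on $I$, with $x_i^*\ge1/(2k)$ for all $i\in I$. Write $z(\omega)=\sum_{t\notin I}\omega_t$. For $v$ supported outside $I$ with $\|v\|_\infty\le1$, define

$$f(\omega)=\max_{i\in I}(\omega_i-x_i^*),\qquad g_v(\omega)=\gamma-3z(\omega)+\langle v,\omega\rangle.$$

All these affine functions are bounded by 4. Each $\max(f,g_v)$ therefore defines an $m$-stack.

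*Step 1 (every cell is near the centre).* The $k$ pieces of $f$ sum to $-z$, so $f\ge-z$. Also $g_v\le\gamma-2z$. Hence $g_v(\omega)>f(\omega)$ implies $z(\omega)<\gamma$ and $\omega_i-x_i^*<\gamma$ for all $i\in I$. It follows that

$$\|\omega-x^*\|_1=2\sum_t(\omega_t-x_t^*)^+<2m\gamma.$$

*Step 2 (the open ball of radius $2m\gamma$ around $x^*$ needs $T-k$ suite points).* Suppose it contains fewer. Then some nonzero $v$ supported outside $I$ is orthogonal to all of them. Scale $v$ so that $v_t=\|v\|_\infty=1$ for some $t\notin I$.

The functions $\max(f,g_0)$ and $\max(f,g_v)$ agree on the suite. At suite points inside the ball, $g_0=g_v$. Outside the ball, both functions equal $f$.

At the mixture $(1-\gamma/3)x^*+(\gamma/3)e_t$, however, we have $f<0$, $g_0=0$ and $g_v=\gamma/3$. The two profiles differ there by $\gamma/24>\eta$, so the suite is not complete.

*Step 3 (there are many disjoint balls).* Put $r=4m\gamma=100m\eta\le1/m$. For each $I$, the admissible centres form a copy of the simplex on $I$, scaled by $\frac12$. By Lemma 2(i), at least $(4r)^{-(k-1)}$ of them are at pairwise distance at least $r$. Centres belonging to different sets $I$ are at distance at least $1/k\ge r$. The balls in Step 2 have radius $r/2$, so they are all disjoint. Therefore

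$$N\ge(T-k)\binom Tk(4r)^{-(k-1)}=m\binom Tm(400m\eta)^{-(m-2)}.\qquad\square$$

### C.3 Audits

For the lower bound, apply Lemma 4(i) with $j=m-1$, the coordinate frame, all words, and $\theta=1/j$. The required inequality $\eta<1/(48j^2)$ holds.

For the upper bound, let $T,m\ge2$ be arbitrary. Call a vector $a$ *certified* if $\langle a,\omega\rangle$ equals the observed value at more than $m(T-1)$ points of a queried cluster. Two facts follow by pigeonhole.

- Every queried cluster certifies a vector. Some configuration of the true stack is optimal at more than $m(T-1)$ of its points.
- Every $m$-stack consistent with the transcript contains every certified vector $a$. Among the certifying points, some $T$ share an optimal configuration of that stack, and this configuration must equal $a$.

Start by querying any cluster, and let $F$ consist of one certified vector. While $|F|<m$, query the mixtures at all vertices of $\{(\omega,z):\omega\in\Delta,\ z\le r_F(\omega)\}$. There are two cases.

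If every value equals $r_F$, stop. Any consistent stack $B$ contains $F$, so $r_B\le r_F$. Concavity and equality at the vertices give $r_B\ge r_F$. Thus the profile is determined.

Otherwise the true profile is strictly below $r_F$ at a queried mixture. By the Lipschitz bound, it is strictly below $r_F$ on a known neighbourhood of that mixture. Query a cluster there. It certifies a vector outside $F$, which we add to $F$.

If $|F|$ reaches $m$, every consistent stack equals $F$. The audit uses at most $m$ clusters, hence at most $m^3T$ cluster queries. By Lemma 1, the number of vertex queries is at most

$$\sum_{j=1}^{m-1}\binom{T+j}j\le\binom{T+m}{m-1}.\qquad\square$$

## D PROOF OF THEOREM 2

Now write $k=\min(T,m)$. If $s<k$, then $\delta(s+1)<\eta$. Directly from the definition, $\delta(s)\le2\delta(s+1)$. Hence

$$s<k\quad\Longrightarrow\quad\rho<2.\tag{1}$$

### D.1 Upper bounds

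**From games to suites.** Suppose that, for every $D\in[-1,1]^{m\times T}$, the set $S$ contains a mixture that maximizes $\min_i(D\omega)_i$ to within $\eta$.

Given two stacks, let $b\in B$ be optimal at a maximizer of $r_A-r_B$. Use the vectors $a-b$, for $a\in A$, as the rows of $D$, repeating rows if necessary. Then some $\omega\in S$ satisfies

$$r_A(\omega)-r_B(\omega)\ge r_A(\omega)-\langle b,\omega\rangle\ge\max_\Delta(r_A-r_B)-\eta.$$

By symmetry, $S$ satisfies the noise bound of Theorem 2 and is $\eta$-complete.

**Rounding.** For a power of two $n$, let $S_n$ consist of the mixtures with at most $k$ nonzero coordinates, all multiples of $1/n$. Write $h(j)=j\delta(j)$.

Append a row of ones to $D$. By Spencer's theorem and the trivial bound $j$, any $j\le m$ columns of the enlarged matrix have a signing with discrepancy at most $Kh(j)$. Here $K\ge1$ is absolute.

By Lemma 1, there is an optimal mixture with at most $k$ nonzero coordinates. Replace it by a dyadic mixture within $\ell_1$ distance $\eta/2$, without enlarging the support.

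Suppose the current vector is nonnegative, has total mass at most 1, and has coordinates that are multiples of $2^{-\ell}$. At most $\min(k,2^\ell)$ coordinates are odd multiples. Choose a signing $\chi$ of those columns as above, negating it if needed so that $\sum_t\chi_t\le0$. Add $2^{-\ell}\chi$.

The coordinates are now nonnegative multiples of $2^{-(\ell-1)}$. Neither the support nor the total mass has increased. Continue until all coordinates are multiples of $1/n$. The total mass and each entry of $D\omega$ have changed by at most

$$E=K\sum_{\ell:\,2^\ell>n}2^{-\ell}h\big(\min(k,2^\ell)\big).$$

Put the missing mass on one coordinate of the original support. The result lies in $S_n$ and is optimal to within $\eta/2+2E$. It remains to arrange $E\le\eta/4$.

*Case $s=k$.* Here $E\le Kh(s)/n=Ks\rho\eta/n$. Take the least power of two $n\ge4Ks\rho$. Then

$$|S_n|\le\binom Ts\binom{n+s}s\le\big(O(1)\cdot T\rho/s\big)^s.$$

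*Case $s<k$.* We have $\log(em/(s+1))<\eta^2(s+1)$. So for every $j\ge s+1$,

$$h(\min(k,j))\le\sqrt{j\log(em/(s+1))}\le\eta\sqrt{2sj}.$$

For $n\ge s+1$, summing the geometric series gives $E\le4K\eta\sqrt{s/n}$. Take the least power of two $n\ge256K^2s$. Then

$$|S_n|\le\binom{T+n}n\le(2eT/s)^{O(s)}.$$

This proves the upper bound on $N$.

**Audits.** If $\rho\le m/s$ or $s<k$, use $Q\le N$ and (1). Otherwise $s=k$ and $\min(\rho,m/s)=m/s$. Appendix C.3 then gives

$$Q\le m^3T+m\binom{T+m}s\le m^3T+m(2eTm/s^2)^s.$$

Since $\log(mT)=\log(mT/s^2)+2\log s$, we obtain $\log Q=O(s\log(eTm/s^2))$, as required.

### D.2 Many cells behind one stack

The following construction is needed when configurations outnumber tasks.

**Lemma 5 (A rotated parabola).** *Let $R\ge2$ and $q\ge1$ be integers, and let $p$ be a power of two. Suppose*

$$2p(q+1)\le T,\qquad p(R+1)^q\le m-1,\qquad320R^2\sqrt p\,\eta<1.$$

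*Then $H\ge R^{pq/10}$.*

*Proof.* Define

$$\Lambda(t)=\max_{a\in\{0,\dots,R\}}\big[(2a+1)t-a(a+1)\big].$$

For each $a\in\{1,\dots,R\}$,

$$\Lambda(a)=a^2,\qquad\Lambda(t)-(2at-a^2)\ge|t-a|\quad\text{for all }t\in\mathbb R.\tag{2}$$

The equality holds because piece $a'$ takes the value $a^2-(a-a')(a-a'-1)$ at $a$. The inequality follows by keeping only pieces $a-1$ and $a$.

*Coordinates.* Assign a separate pair of tasks to each entry of a $p\times(q+1)$ matrix $X$, with columns numbered $0,\dots,q$. Let the entry be the difference between the weights of its two tasks. As $\omega$ ranges over $\Delta$, $X$ ranges over the whole entrywise $\ell_1$ unit ball, since unused mass can be split equally within one pair.

Let $V$ be a $p\times p$ Hadamard matrix, so its entries are $\pm1$ and $V^{\mathsf T}V=pI$. Put $Z=VX$ and

$$\sigma=\frac1{2qR\sqrt p},\qquad\beta=\frac\sigma{2R+1},\qquad\gamma=\frac{\beta q}8\ge\frac1{40R^2\sqrt p}>8\eta.$$

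*The family.* Write $t_{ij}=Z_{ij}/\sigma$ for $j\ge1$. Let $w$ range over a code in $\{1,\dots,R\}^{p\times q}$ given by Lemma 2(ii). Define

$$f=\max_{i\le p}\Big[Z_{i0}+\beta\sum_{j=1}^q\Lambda(t_{ij})\Big],\qquad g_w=\gamma+\frac1p\sum_{i=1}^p\Big[Z_{i0}+\beta\sum_{j=1}^q(2w_{ij}t_{ij}-w_{ij}^2)\Big].$$

The base has at most $p(R+1)^q$ affine pieces. In each piece, every coefficient of $Z_{ij}$ lies in $[0,1]$, so the linear part is bounded by $\|X\|_1\le1$. The constant term is bounded by $\beta qR(R+1)\le\frac12$. The same estimates apply to each bracket in $g_w$. All the affine functions are therefore bounded by 4.

*The cells are disjoint.* A maximum is at least an average, so (2) gives

$$f-g_w\ge\frac\beta p\sum_{i,j}|t_{ij}-w_{ij}|-\gamma.$$

Two distinct codewords differ in at least $pq/4$ entries. Hence

$$(f-g_w)+(f-g_{w'})\ge\beta q/4-2\gamma=0,$$

and the two terms cannot both be negative.

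*Each cell is deep.* Set $Z_{ij}=\sigma w_{ij}$ for $j\ge1$, and set $Z_{i0}=-\beta\sum_jw_{ij}^2$. Every bracket vanishes, so $f=0$ and $g_w=\gamma$.

It remains to check that a mixture produces this $Z$. The columns of $X=V^{-1}Z$ satisfy

$$\|X_{\cdot j}\|_1\le\sqrt p\,\|X_{\cdot j}\|_2=\|Z_{\cdot j}\|_2\le\sqrt p\,\|Z_{\cdot j}\|_\infty.$$

This is at most $1/(2q)$ for $j\ge1$, and at most $\sqrt p\,\beta qR^2\le1/4$ for $j=0$. Thus $\|X\|_1\le3/4$. □

### D.3 Lower bounds

Fix an absolute integer $L\ge\max\{4,1/c_1\}$ with $c_1\sqrt L>96$. Take $\eta_0\le\min\{L^{-1/2},1/100\}$.

**Finding the tasks.** We first show that

$$\log H\gtrsim s\log(eT/s).\tag{3}$$

If $s<2L$, use Lemma 4(i) with $j=\kappa=\theta=1$. It gives $H\ge T$, which proves (3).

If $s\ge2L$, put $j=\lfloor s/L\rfloor$. Then $j\ge2$ and $s/(2L)\le j\le c_1m$. Moreover,

$$\delta(j)\ge\min\{1,\sqrt L\,\delta(s)\}\ge\sqrt L\,\eta.$$

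Lemma 3 supplies a frame with $\kappa=c_1\delta(j)>96\eta$. Also $\lfloor T/j\rfloor\ge eT/s$. Lemmas 2(ii) and 4(i), with $\theta=1/4$, give $H\ge(eT/s)^{j/10}$. This proves (3).

**Resolution for fixed suites.** If $s<2L$, use the two-vector frame in dimension 2, which is allowed because $m\ge3$. Lemma 4(ii) gives $N\ge1/(36\eta)\ge\rho/36$.

If $s\ge2L$, the frame above has $\kappa\ge c_1\delta(s)=c_1\rho\eta$. Lemma 4(ii) gives $N\ge(c_1\rho/36)^{j-1}$, where $j-1\ge s/(4L)$.

In both cases $\log N\gtrsim s\log\rho$ once $\rho$ exceeds an absolute constant. For smaller $\rho$, the term $s\log\rho$ is absorbed by (3). Since $N\ge H$, combining the two bounds proves the lower bound on $N$.

**Resolution for audits.** Put $\mu=\min(\rho,m/s)$. By (3), it remains to prove $\log H\gtrsim s\log\mu$ when $\mu$ exceeds a sufficiently large absolute constant. In that case (1) gives $s=k$, and $m/s>1$ then forces $s=T$. Let $R=\lfloor\mu^{1/4}\rfloor$, so that $3\le R+1\le m/T$.

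Suppose first that $T\ge4$. Put $\lambda=\log(em/T)$ and

$$q=\Big\lfloor\min\Big\{\frac T4,\frac{\log(m/T)}{\log(R+1)}\Big\}\Big\rfloor\ge1.$$

Let $p$ be the largest power of two that is at most $T/(4q)$. Then

$$pq\ge T/8,\qquad2p(q+1)\le T,\qquad p(R+1)^q\le m/4\le m-1.$$

Since $\log(m/T)\ge\lambda/2$, we have $q\ge\min(T,\lambda)/(8\log(R+1))$. Using $\delta(T)^2=\min(T,\lambda)/T$, we get

$$p\,\delta(T)^2\le\frac{\min(T,\lambda)}{4q}\le2\log(R+1)\le2R.$$

As $\eta=\delta(T)/\rho$, it follows that

$$320R^2\sqrt p\,\eta\le320\sqrt2\,R^{5/2}/\rho\le320\sqrt2\,\mu^{-3/8}<1.$$

Lemma 5 now gives $H\ge R^{T/80}$, as required.

For $T\in\{2,3\}$, put $t=R\omega_1$. Use the base $\Lambda(t)/(3R^2)$, which has $R+1\le m-1$ pieces, and the challengers

$$\frac{2wt-w^2+\frac12}{3R^2},\qquad w=1,\dots,R.$$

All the affine functions are bounded by 4. By (2), the cells lie in the disjoint sets $\{|t-w|<\frac12\}$. At $t=w$, challenger $w$ exceeds the base by $1/(6R^2)$. This is greater than $8\eta$, because $\eta\le1/\mu\le R^{-4}$ and $R$ is large. So $H\ge R$.

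Together with $H\le Q$, this completes the proof of Theorem 2. □

### D.4 The rows of Table 1

In the first row, $\delta(m)=m^{-1/2}\ge\eta$. Hence $s=m$ and $\rho=1/(\eta\sqrt m)$.

In the third row, $\delta(T)=1$. Hence $s=T$ and $\rho=1/\eta$.

In the second row, $s\le\eta^{-2}\log(em)$. For sufficiently small $\eta_0$, this is less than $\min(T,m)$ and is $O(\sqrt T)$. Conversely, $j=\lfloor\frac16\eta^{-2}\log m\rfloor$ satisfies $em/j\ge m^{1/6}$, so $\delta(j)\ge\eta$. Therefore $s\asymp\eta^{-2}\log m$ and $\log(eT/s)\asymp\log T$, while $\rho<2$ by (1).
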